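# A Short Proof of the Equilibrium Characterization for SIS Epidemics under Bayesian Persuasion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the protection game of Hota, Satapathi and Maitra, in which agents facing a susceptible-infected-susceptible epidemic learn about their own health only through a noisy signal. Their main theorem divides the stationary Nash equilibria into five regimes. It assumes that infected agents are always alerted, that protection costs less than the penalty for being infected and unprotected, and that the disease persists under universal protection. Under the same assumptions, we give a short, self-contained proof. Once incentives are written in terms of posterior odds, the regimes become the five intervals into which four ordered numbers cut the real line. The proof also corrects three equality cases of the original statement. It shows that the equilibrium is unique, except in one degenerate case where the response to a signal that is never sent is arbitrary.

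## I. Introduction

A person who may be carrying an infection without symptoms has to decide on protection from indirect evidence, such as an alert from a contact tracing application. The designer of the alerts faces a trade-off. False alarms can lead healthy people to protect themselves, but too many of them lead everyone to ignore the alerts. Bayesian persuasion [1] and population games [2] provide a language for this trade-off.

For the susceptible-infected-susceptible (SIS) epidemic, the protection game among agents who know their own state was analyzed in [3]. Hota, Satapathi and Maitra [4] introduced noisy signals and characterized the stationary Nash equilibrium (SNE) in five cases. Their proof treats necessity and sufficiency separately for each case. It excludes competing equilibria with an auxiliary function whose monotonicity is established on part of its domain. The theorem is quoted in [5], where it is used to optimize the signal. We know of no proof other than the original one.

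In this paper, we prove the theorem under its original hypotheses (Assumption 1) with one argument for all five cases. We divide an agent's gain from protection by its posterior probability of being *susceptible*. Each signal then has a value that is compared with the cost of protection. The two values are ordered, and both are monotone on the whole strategy space. Existence, uniqueness and both directions of every case can then be read from a single table, apart from one degenerate case of nonuniqueness, which the table also describes.

Several ingredients are not new. The odds form of Bayes' rule is classical. The identity (3) below, the monotonicity of the endemic level, and the fact that alerted agents are the last to give up protection all appear in [4]; we derive them again. Ordering groups of agents by thresholds to obtain a unique equilibrium is the approach taken for degree classes in [6], [7]. A division similar to ours occurs in [5, Eq. (7)], where it is used for comparative statics with the theorem taken as given. Our contribution is to use this normalization to replace the case analysis.

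## II. Problem Formulation

The model is that of [4].

### A. Infection States and Signalling Scheme

A fraction $y$ of a large population is infected ($\mathtt I$), and the rest is susceptible ($\mathtt S$). Each agent observes $y$ and a signal $x\in\{\bar{\mathtt S},\bar{\mathtt I}\}$, with
$$\mu_{\mathtt S}=\mathbb P[\bar{\mathtt S}\mid \mathtt S]\in[0,1],\qquad \mu_{\mathtt I}=\mathbb P[\bar{\mathtt I}\mid \mathtt I]\in[0,1].$$
We write $p_x$ for the posterior probability of infection after signal $x$, computed from the prior $y$.

### B. Epidemic Evolution under Protection Adoption

An agent is either protected or unprotected. Let $s=z_{\bar{\mathtt S}}$ and $i=z_{\bar{\mathtt I}}$ be the unprotected fractions among the recipients of the two signals. Protection multiplies susceptibility by $\alpha\in(0,1)$ and lowers the transmission rate from $\beta_{\mathtt U}$ to $\beta_{\mathtt P}\in(0,\beta_{\mathtt U})$. The mean susceptibility and mean transmission rate are therefore
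$$
\begin{aligned}
a&=\alpha+(1-\alpha)\big(\mu_{\mathtt S}s+(1-\mu_{\mathtt S})i\big),\\
b&=\beta_{\mathtt P}+(\beta_{\mathtt U}-\beta_{\mathtt P})\big((1-\mu_{\mathtt I})s+\mu_{\mathtt I}i\big).
\end{aligned}\tag{1}
$$
With recovery rate $\gamma>0$, prevalence obeys $\dot y=[(1-y)ab-\gamma]y$. When $ab>\gamma$, its endemic level is
$$y_{\mathtt{EE}}(s,i)=1-\frac{\gamma}{ab}.\tag{2}$$

### C. Rewards and Utilities

Let $C_{\mathtt P}>0$ be the cost of protection, $C_{\mathtt U}>0$ the penalty on an unprotected infected agent, and $L>0$ the loss from a new infection. The rewards are as follows.

| | Protected | Unprotected |
|---|---|---|
| Susceptible | $-C_{\mathtt P}-\alpha Lby$ | $-Lby$ |
| Infected | $-C_{\mathtt P}$ | $-C_{\mathtt U}$ |

Put $K=(1-\alpha)L$ and $D=C_{\mathtt U}-C_{\mathtt P}$. The expected gain from protection after signal $x$ is
$$\Delta U[x]=(1-p_x)(Kby-C_{\mathtt P})+p_xD.\tag{3}$$

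## III. Equilibrium Characterization

**Assumption 1.** $\mu_{\mathtt I}=1$, $C_{\mathtt P}<C_{\mathtt U}$, and $\gamma<\alpha\beta_{\mathtt P}$.

We abbreviate $\mu=\mu_{\mathtt S}$. Assumption 1 gives $D>0$, $0<y_{\mathtt{EE}}<1$, $b=\beta_{\mathtt P}+(\beta_{\mathtt U}-\beta_{\mathtt P})i$, and
$$p_{\bar{\mathtt S}}=0,\qquad p_{\bar{\mathtt I}}=\frac{y}{y+(1-\mu)(1-y)}.\tag{4}$$
Following [4], we retain $p_{\bar{\mathtt S}}=0$ when $\mu=0$, although $\bar{\mathtt S}$ is then never sent.

**Definition 1.** A state $(y,s,i)$ with $s,i\in[0,1]$ is an SNE if $y=y_{\mathtt{EE}}(s,i)$ and, for both signals $x$,
$$\Delta U[x]>0\ \Rightarrow\ z_x=0,\qquad \Delta U[x]<0\ \Rightarrow\ z_x=1.$$

The other implications listed in [4, Definition 1] follow from these two.

### A. Equilibrium under Full Information Disclosure

Define
$$y^*_{\mathtt P}=1-\frac{\gamma}{\alpha\beta_{\mathtt P}},\qquad y^*_{\mathtt{INT}}=\frac{C_{\mathtt P}}{K\beta_{\mathtt P}}.$$
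For $\mu=1$, it was shown in [3] that infected agents protect themselves, and that equilibrium prevalence is $y^*_{\mathtt{INT}}$ truncated to the interval $[y^*_{\mathtt P},\,1-\gamma/\beta_{\mathtt P}]$. We do not use this result. It is recovered as the case $\mu=1$ of Theorem 1.

### B. Equilibrium under Partial Information Disclosure

For a profile $(s,i)$, set $y=y_{\mathtt{EE}}(s,i)$ and define the *values of protection*
$$V_{\bar{\mathtt S}}(s,i)=Kby,\qquad V_{\bar{\mathtt I}}(s,i)=Kby+\frac{D}{1-\mu}\cdot\frac{y}{1-y},\tag{5}$$
with $V_{\bar{\mathtt I}}=+\infty$ if $\mu=1$. The extra term is $D$ times the posterior odds of infection. In particular, $V_{\bar{\mathtt S}}<V_{\bar{\mathtt I}}$ at every profile.

**Proposition 1.** *Let Assumption 1 hold.*

*(a) At $y=y_{\mathtt{EE}}(s,i)$, the gain $\Delta U[x]$ has the sign of $V_x(s,i)-C_{\mathtt P}$.*

*(b) $V_{\bar{\mathtt S}}(s,0)$ is continuous and strictly increasing in $s$ if $\mu>0$, and constant if $\mu=0$. If $\mu<1$, then $V_{\bar{\mathtt I}}(1,i)$ is continuous and strictly increasing in $i$.*

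*(c) $V_{\bar{\mathtt I}}(1,0)$ is continuous and strictly increasing in $\mu\in[0,1)$, and tends to $+\infty$ as $\mu\to1$.*

*Proof.* For (a), divide (3) by $1-p_x$ and use (4). The divisor vanishes only for $x=\bar{\mathtt I}$ and $\mu=1$, where $\Delta U[x]=D>0$ and $V_x=+\infty$.

When finite, the expressions in (5) are continuous and strictly increasing in $b$ and $y$, and hence, by (2), in $a$ and $b$. At $(s,0)$ we have $a=\alpha+(1-\alpha)\mu s$ and $b=\beta_{\mathtt P}$. At $(1,i)$, raising $i$ raises $b$ and does not lower $a$. This gives (b). At $(1,0)$, raising $\mu$ raises both $a$ and $1/(1-\mu)$. The latter diverges while $y\ge y^*_{\mathtt P}>0$, which gives (c). ∎

The theorem is phrased in terms of the following quantities from [4]. With $b$ and $y=y_{\mathtt{EE}}$ evaluated at $(1,i)$, let
$$g(i,\mu)=Dy+(1-\mu)(1-y)(Kby-C_{\mathtt P}).$$
By (3) and (4), $g$ is a positive multiple of $\Delta U[\bar{\mathtt I}]$, so
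$$\operatorname{sign}g(i,\mu)=\operatorname{sign}\big(V_{\bar{\mathtt I}}(1,i)-C_{\mathtt P}\big).\tag{6}$$
Set $\mu^{\max}=0$ if $g(0,0)\ge0$. Otherwise, let $\mu^{\max}\in(0,1)$ be the zero of $g(0,\cdot)$. By (6) and Proposition 1(c), this zero exists and is unique, and in either case
$$C_{\mathtt P}\le V_{\bar{\mathtt I}}(1,0)\iff\mu\ge\mu^{\max}.\tag{7}$$
Finally, whenever the denominators are nonzero, let
$$
z^\dagger_{\bar{\mathtt S}}=\frac{\gamma-\alpha\beta_{\mathtt P}(1-y^*_{\mathtt{INT}})}{\beta_{\mathtt P}(1-\alpha)(1-y^*_{\mathtt{INT}})\mu},\qquad
\mu^{\min}=1-\frac{D(\beta_{\mathtt U}-\gamma)}{\gamma\big(C_{\mathtt P}-K(\beta_{\mathtt U}-\gamma)\big)}.
$$

The following is [4, Theorem 1] with its equality cases corrected. The Appendix contains the proof.

**Theorem 1.** *Let Assumption 1 hold and let $\mu\in[0,1]$. In the degenerate case where $\mu=0$ and $y^*_{\mathtt P}=y^*_{\mathtt{INT}}$, the SNEs are exactly the states $(y^*_{\mathtt P},s,0)$ with $s\in[0,1]$. In every other case there is exactly one SNE, determined as follows.*

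1. *It is $(y^*_{\mathtt P},0,0)$ if and only if $y^*_{\mathtt P}\ge y^*_{\mathtt{INT}}$.*

2. *It is $(y^*_{\mathtt{INT}},z^\dagger_{\bar{\mathtt S}},0)$ with $z^\dagger_{\bar{\mathtt S}}\in(0,1)$ if and only if*
$$y^*_{\mathtt P}<y^*_{\mathtt{INT}}<y_{\mathtt{EE}}(1,0)=1-\frac{\gamma}{\beta_{\mathtt P}(\alpha+(1-\alpha)\mu)}.$$
*These inequalities hold exactly when $z^\dagger_{\bar{\mathtt S}}$ is defined and lies in $(0,1)$.*

3. *It is $(y_{\mathtt{EE}}(1,0),1,0)$ if and only if $y_{\mathtt{EE}}(1,0)\le y^*_{\mathtt{INT}}$ and $\mu\ge\mu^{\max}$.*

4. *It is $(y_{\mathtt{EE}}(1,z^\dagger_{\bar{\mathtt I}}),1,z^\dagger_{\bar{\mathtt I}})$ for some $z^\dagger_{\bar{\mathtt I}}\in(0,1)$ if and only if $\mu<\mu^{\max}$ and*
$$K(\beta_{\mathtt U}-\gamma)\ge C_{\mathtt P}\quad\text{or}\quad\big[K(\beta_{\mathtt U}-\gamma)<C_{\mathtt P}\ \text{ and }\ \mu>\mu^{\min}\big].$$
*In this case $z^\dagger_{\bar{\mathtt I}}$ is the only zero of $g(\cdot,\mu)$ in $[0,1]$.*

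5. *It is $(1-\gamma/\beta_{\mathtt U},1,1)$ if and only if $K(\beta_{\mathtt U}-\gamma)<C_{\mathtt P}$ and $\mu\le\mu^{\min}$.*

### C. Discussions

Three inequalities that are weak in Theorem 1 are strict in [4] and in its restatement in [5]:

- $y^*_{\mathtt P}\ge y^*_{\mathtt{INT}}$ in Case 1;
- $K(\beta_{\mathtt U}-\gamma)\ge C_{\mathtt P}$ in Case 4;
- $\mu\le\mu^{\min}$ in Case 5.

Section IV shows that each strict version omits an actual equilibrium. All other conditions are unchanged. In the degenerate case, the original Case 3 names the equilibrium with $s=1$. The others differ from it only in the response to a signal that nobody receives.

The saving over the original proof comes from (5). The function $g$ contains the decreasing factor $1-y$ multiplied by a term of variable sign, and in [4] its monotonicity is obtained only where that term is negative. Dividing by $(1-\mu)(1-y)$ leaves a sum of increasing terms minus the constant $C_{\mathtt P}$. Both signals are now measured against the same number, so competing equilibria need not be excluded one at a time.

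**Remark 1.** The same argument handles missed detections, which are explored numerically in [4]. Keep $C_{\mathtt P}<C_{\mathtt U}$ and $\gamma<\alpha\beta_{\mathtt P}$, but let $\mu_{\mathtt S},\mu_{\mathtt I}\in(0,1)$ with $\mu_{\mathtt S}+\mu_{\mathtt I}>1$. Dividing (3) by $1-p_x$ gives $V_x-C_{\mathtt P}$, where
$$V_x=Kby+D\ell_x\frac{y}{1-y},\qquad \ell_{\bar{\mathtt S}}=\frac{1-\mu_{\mathtt I}}{\mu_{\mathtt S}}<1<\frac{\mu_{\mathtt I}}{1-\mu_{\mathtt S}}=\ell_{\bar{\mathtt I}}.$$
Thus $V_{\bar{\mathtt S}}<V_{\bar{\mathtt I}}$, and by (1) and (2) both are continuous and strictly increasing in $s$ and $i$. Step 1 of the Appendix needs nothing more, and its endpoint cases do not arise. The SNE is therefore unique and is given by the table in that step, with these $V_x$.

## IV. Numerical Results

We take the parameters of [4]: $\alpha=0.45$, $\beta_{\mathtt P}=0.5$, $\beta_{\mathtt U}=0.65$, $\gamma=0.2$, $L=80$ and $C_{\mathtt U}=22$. For $\mu=0.8$, the four thresholds defined in (8) below are
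$$c_1=\tfrac{22}{9},\qquad c_2=\tfrac{1078}{89},\qquad c_3=\tfrac{1078}{89}+\tfrac{49}{8}D,\qquad c_4=\tfrac{99}{5}+\tfrac{45}{4}D.$$
Since $D=22-C_{\mathtt P}$, the regime changes at $C_{\mathtt P}\approx2.44,\ 12.11,\ 20.61$ and $21.82$. The costs $1.5,\ 5,\ 15,\ 21$ and $21.85$ simulated in [4] fall into Cases 1–5, in that order, as reported there.

The next three instances show that the corrections are needed.

| $\mu$ | $C_{\mathtt P}$ | Equality attained | Position of $C_{\mathtt P}$ | Regime |
|---|---|---|---|---|
| $0.8$ | $22/9$ | $y^*_{\mathtt P}=y^*_{\mathtt{INT}}$ | $C_{\mathtt P}=c_1$ | Case 1 |
| $0.5$ | $19.8$ | $K(\beta_{\mathtt U}-\gamma)=C_{\mathtt P}$ | $13.44\approx c_3<C_{\mathtt P}<c_4=29.7$ | Case 4 |
| $0.8$ | $5346/245$ | $\mu=\mu^{\min}$ | $C_{\mathtt P}=c_4$ | Case 5 |

## V. Conclusion and Future Work

Under Assumption 1, the five equilibrium regimes of [4] record the position of the protection cost among four ordered thresholds. Proving this takes only Bayes' rule in odds form and the intermediate value theorem. The argument is static. It would be interesting to know whether the same normalization helps to prove convergence of the coupled epidemic and learning dynamics.

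## Appendix: Proof of Theorem 1

**Step 1: Locating the equilibrium.** Fix all parameters and put
$$c_1=V_{\bar{\mathtt S}}(0,0),\quad c_2=V_{\bar{\mathtt S}}(1,0),\quad c_3=V_{\bar{\mathtt I}}(1,0),\quad c_4=V_{\bar{\mathtt I}}(1,1).\tag{8}$$
By Proposition 1(a), the state $(y_{\mathtt{EE}}(s,i),s,i)$ is an SNE exactly when, for both signals,
$$z_x<1\ \Rightarrow\ C_{\mathtt P}\le V_x,\qquad z_x>0\ \Rightarrow\ V_x\le C_{\mathtt P}.$$
Because $V_{\bar{\mathtt S}}<V_{\bar{\mathtt I}}$, no SNE has both $s<1$ and $i>0$. For the same reason, at each remaining profile these conditions are equivalent to the middle column below.

| Profile | SNE if and only if | Range of $C_{\mathtt P}$ |
|---|---|---|
| 1. $(0,0)$ | $C_{\mathtt P}\le V_{\bar{\mathtt S}}(0,0)$ | $C_{\mathtt P}\le c_1$ |
| 2. $(s,0)$, $0<s<1$ | $C_{\mathtt P}=V_{\bar{\mathtt S}}(s,0)$ | $c_1<C_{\mathtt P}<c_2$ |
| 3. $(1,0)$ | $V_{\bar{\mathtt S}}(1,0)\le C_{\mathtt P}\le V_{\bar{\mathtt I}}(1,0)$ | $c_2\le C_{\mathtt P}\le c_3$ |
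| 4. $(1,i)$, $0<i<1$ | $C_{\mathtt P}=V_{\bar{\mathtt I}}(1,i)$ | $c_3<C_{\mathtt P}<c_4$ |
| 5. $(1,1)$ | $V_{\bar{\mathtt I}}(1,1)\le C_{\mathtt P}$ | $c_4\le C_{\mathtt P}$ |

Suppose $0<\mu<1$. By Proposition 1(b), $c_1<c_2<c_3<c_4$, so $C_{\mathtt P}$ lies in exactly one of the five ranges. By Proposition 1(b) and the intermediate value theorem, the equations in rows 2 and 4 are solvable exactly on the stated ranges, and their solutions are unique. Hence there is exactly one SNE, and the last column identifies its row.

If $\mu=1$, then $V_{\bar{\mathtt I}}\equiv+\infty$, so rows 4 and 5 are empty and the same conclusion holds. If $\mu=0$, then $V_{\bar{\mathtt S}}(\cdot,0)\equiv c_1=c_2$. For $C_{\mathtt P}\ne c_1$, row 2 is empty and the conclusion again holds. For $C_{\mathtt P}=c_1$, the middle column accepts precisely the profiles $(s,0)$ with $s\in[0,1]$. By (9) below, this is the degenerate case, and each of these profiles has prevalence $y^*_{\mathtt P}$.

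**Step 2: Evaluating the thresholds.** Exclude the degenerate case. We have
$$c_1=K\beta_{\mathtt P}\,y^*_{\mathtt P},\qquad c_2=K\beta_{\mathtt P}\,y_{\mathtt{EE}}(1,0),\qquad C_{\mathtt P}=K\beta_{\mathtt P}\,y^*_{\mathtt{INT}}.\tag{9}$$
By (9) and (7), the first three ranges are the conditions of Cases 1–3. The equation in row 2 says that $y_{\mathtt{EE}}(s,0)=y^*_{\mathtt{INT}}$, that is,
$$\beta_{\mathtt P}(1-y^*_{\mathtt{INT}})\big(\alpha+(1-\alpha)\mu s\big)=\gamma.$$
This linear equation has the single root $z^\dagger_{\bar{\mathtt S}}$ if $\mu(1-y^*_{\mathtt{INT}})\ne0$, and no root otherwise. This gives the remaining assertions of Case 2.

At $(1,1)$ we have $a=1$, $b=\beta_{\mathtt U}$ and $y=1-\gamma/\beta_{\mathtt U}$, so
$$c_4=K(\beta_{\mathtt U}-\gamma)+\frac{D(\beta_{\mathtt U}-\gamma)}{\gamma(1-\mu)}.$$
The last term lies in $(0,+\infty]$. Therefore
$$c_4\le C_{\mathtt P}\iff K(\beta_{\mathtt U}-\gamma)<C_{\mathtt P}\ \text{ and }\ \mu\le\mu^{\min},\tag{10}$$
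which is Case 5. The range $c_3<C_{\mathtt P}<c_4$ is where the conditions in (7) and (10) both fail, which is the condition of Case 4. By (6) and Proposition 1(b), the solution in row 4 is the only zero of $g(\cdot,\mu)$ in $[0,1]$. ∎

## References

[1] E. Kamenica and M. Gentzkow, "Bayesian persuasion," *American Economic Review*, vol. 101, no. 6, pp. 2590–2615, 2011.

[2] W. H. Sandholm, *Population Games and Evolutionary Dynamics*. MIT Press, 2010.

[3] A. Satapathi, N. K. Dhar, A. R. Hota, and V. Srivastava, "Coupled evolutionary behavioral and disease dynamics under reinfection risk," *IEEE Transactions on Control of Network Systems*, 2024.

[4] A. R. Hota, A. Satapathi, and U. Maitra, "Bayesian persuasion for containing SIS epidemics with asymptomatic infection," arXiv:2312.04182, 2023.

[5] U. Maitra, A. R. Hota, and P. E. Paré, "Optimal Bayesian persuasion for containing SIS epidemics," arXiv:2410.20303, 2024.

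[6] A. R. Hota and S. Sundaram, "Game-theoretic vaccination against networked SIS epidemics and impacts of human decision-making," arXiv:1703.08750, 2017.

[7] A. Satapathi and A. R. Hota, "Game-theoretic protection adoption against networked SIS epidemics," arXiv:2407.03126, 2024.
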